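# Certifying Variational Inference from Its Own Draws: Dimension-Free Guarantees for the Mean and Correlation Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference (VI) is known to recover the mean of an even-symmetric log-concave target, and the correlation matrix of an elliptically symmetric one. A user who wants to check such a claim has only an unnormalized density and draws from the approximation $q$, and these draws appear to say nothing about regions that $q$ does not visit. We show that for log-concave targets they say enough. Our main result is an inequality for importance weights: if the weights are capped at any level, the fraction of the target's mass that is lost is at most the share of weight sitting at the cap, times an explicit logarithmic factor. It holds in every dimension, for every log-concave target, and for every member of a Gaussian or other regular location-scale family. It requires no smoothness or curvature of the target and no moments of the weights. We deduce finite-sample confidence bounds for the total variation error and for the marginal likelihood. We also obtain reflection and rotation tests that certify VI's mean and correlation matrix even when $q$ is misspecified. None of these bounds involves the dimension. The certificates apply once the effective number of draws exceeds a multiple of the logarithm of the total number, and this threshold is optimal up to a constant factor.

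## 1 INTRODUCTION

Variational inference (VI) replaces an intractable density $p$ by a tractable one, $q$, usually by minimizing $\mathrm{KL}(q\|p)$ over a family $\mathcal Q$. The optimization does not report how accurate its answer is.

Margossian and Saul (2025) found settings in which part of the answer is exact. When $p$ is log-concave and $\mathcal Q$ is a suitably symmetric location-scale family, VI recovers the mean of an even-symmetric target and the correlation matrix of an elliptically symmetric one. To see whether real posteriors have these symmetries, they compared the target density at Markov chain draws and at their reflections. They asked for post-hoc diagnostics built on such measurements. To be useful, a diagnostic must do without the Markov chain and rely on draws from $q$.

All diagnostics of this kind face the same obstacle. We know $p$ only up to a constant, through an unnormalized density $\tilde p$. Even if $\tilde p/q$ is constant at every draw, most of the mass of $p$ may lie where no draw has landed. In a fixed dimension, log-concavity eventually rules this out, because a concave function is pinned down by its values on a fine net. In high dimensions that argument needs exponentially many draws. With fewer than $d$ draws in $\mathbb R^d$, we have not even left a hyperplane.

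Our first main result removes this obstacle. It bounds the mass that importance weights miss by a quantity that the weights themselves reveal, with no dependence on $d$. The simplest consequence reads as follows. Let $q$ be any Gaussian, let $p$ be any log-concave density, and let $\varepsilon$ be the range of $\log(\tilde p/q)$ over $N$ independent draws from $q$. Then, with probability at least $1-\delta$,

$$
\mathrm{TV}(p,q)\le \varepsilon+\frac{330\log(2/\delta)}{N}.
$$

Our second main result covers the case where $q$ is not close to $p$. Let $\hat n$ be the total weight of the draws, measured in units of the largest weight. We show that the unseen mass is $O(\log N/\hat n)$. This gives a two-sided confidence interval for the marginal likelihood. It also turns measured violations of symmetry into error bounds for VI's mean and correlation matrix. When the target has the relevant symmetry, these bounds are of order $1/\hat n$ up to logarithms, simultaneously for all $d$ means and all pairwise correlations.

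**Related work.** The symmetry guarantees have been extended to other divergences, targets and groups (Margossian et al., 2025; Marks et al., 2026; Berthet et al., 2026). These results take the symmetry as given. Katsevich and Rigollet (2024) need no symmetry, but they assume bounds on third and fourth derivatives, and their error bounds grow with $d$.

Several papers give a posteriori bounds. Those of Huggins et al. (2018) require quantitative curvature conditions on the target. Those of Huggins et al. (2020) involve the second moment of the weights, a population quantity that may be infinite and that a sample can badly underestimate. Dehaene (2019) approximates the error of the Laplace approximation to a log-concave target by the variance of the log weights, with a remainder that depends on $d$ and on third derivatives. Biswas and Mackey (2024) run coupled Markov chains. The Pareto diagnostic (Yao et al., 2018; Vehtari et al., 2024) uses draws from $q$ alone, but it extrapolates from a fitted model of the tail.

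The closest earlier work is by Chatterjee and Diaconis (2018). They showed that the sample variance of the weights is an unreliable diagnostic, and they proposed the ratio of the largest weight to the total. They also observed that a small ratio is not sufficient in general, and they justified it asymptotically for certain Gibbs measures. Our $\hat n$ is essentially the reciprocal of their statistic. We prove that for log-concave targets and regular proposals it is sufficient at every sample size, and we identify how large it must be. To our knowledge, no earlier certificate computed from finitely many draws of $q$ is both dimension-free and valid for all log-concave targets.

Our main tool is the localization lemma of Lovász and Simonovits (1993), used in the style of Kannan et al. (1995). Capped weights were studied by Ionides (2008). Our use of the largest observation is the tolerance limit of Wilks (1941). Judging unseen mass from what is barely seen is analogous to the estimator of Good (1953).

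## 2 PRELIMINARIES

We first describe what a user of VI can observe. We then state our assumptions and define measurable violations of symmetry.

### 2.1 Importance weights in practice

Let $p=\tilde p/Z$ be a density on $\mathbb R^d$. We can evaluate $\tilde p$, but we do not know the marginal likelihood $Z\in(0,\infty)$. The *weight* of a point is $w(z)=\tilde p(z)/q(z)$, so that $Z=\mathbb E_q w$. We write $q(B)$ and $p(B)$ for the probabilities of an event $B$, and $\mathrm{TV}(p,q)=\int(p-q)_+$.

A finite sample shows the weights only up to some level $c>0$. What it can estimate is the capped integral

$$
Z(c)=\mathbb E_q\min(w,c)=\int\min(\tilde p,\,cq).
$$

**Definition 1.** The *missing mass*, the *share at the cap*, and the *height of the cap* are

$$
m(c)=1-\frac{Z(c)}{Z},\qquad s(c)=\frac{c\,q(w>c)}{Z(c)},\qquad L(c)=\log\frac{c}{Z(c)}\ \ge 0 .
$$

Both $s(c)$ and $L(c)$ are determined by expectations of bounded functions under $q$. The missing mass is not, and it is the quantity we need to control.

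### 2.2 Assumptions for theoretical analysis

#### 2.2.1 Location-scale families

A location-scale family with base density $q_0$ consists of the densities

$$
q(z)=|S|^{-1/2}\,q_0\big(S^{-1/2}(z-\nu)\big),
$$

where $\nu\in\mathbb R^d$ and $S$ is positive definite. If the covariance of $q_0$ is a multiple of the identity, the correlations of $q$ are $S_{ij}/\sqrt{S_{ii}S_{jj}}$.

We require that the curvature of $-\log q$ not switch on abruptly. For a convex function $U$ and a segment $\sigma=[x,y]$ of length $|\sigma|>0$, let

$$
\Delta_U(\sigma)=U(x)+U(y)-2U\big(\tfrac{x+y}{2}\big)\ \ge 0 .
$$

The ratio $4\Delta_U(\sigma)/|\sigma|^2$ is a weighted average of the second derivative of $U$ along $\sigma$.

**Definition 2.** (Regular density.) Let $\kappa\ge1$. A density $q=e^{-U}$ is *$\kappa$-regular* if $U:\mathbb R^d\to\mathbb R$ is convex and

$$
\frac{\Delta_U(\sigma)}{|\sigma|^2}\le\kappa\,\frac{\Delta_U(\sigma')}{|\sigma'|^2}
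\qquad\text{for all segments }\sigma'\subset\sigma\text{ with }|\sigma'|\ge\tfrac13|\sigma|. \tag{1}
$$

**Remark 3.** Condition (1) is affine invariant, so every member of a location-scale family inherits it from the base.

- Every Gaussian, factorized or not, has $\kappa=1$.
- If $aI\preceq\nabla^2U\preceq bI$ with $a>0$, we may take $\kappa=b/a$.
- For $1<r<\infty$, the bases proportional to $\exp(-\|z\|^r)$ and $\exp(-\sum_i|z_i|^r)$ are regular, with $\kappa$ depending only on $r$ (Appendix A.3).

Thus the tails of $q$ may be heavier or lighter than Gaussian.

#### 2.2.2 Conditions on $p$

We assume only that $p$ is log-concave. It may have kinks, flat regions and hard constraints. We do not assume that $q$ minimizes any divergence. Our results therefore also apply to unconverged runs of VI and to Laplace approximations, provided the draws used for certification are fresh.

#### 2.2.3 Violations of even and elliptical symmetry

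Let $e$ be uniform on the unit sphere and independent of $z$. We compare a point $z$ with its reflection through $\nu$, and with a random point on the same ellipsoid:

$$
z'=2\nu-z,\qquad z''=\nu+\|S^{-1/2}(z-\nu)\|\,S^{1/2}e .
$$

The corresponding violations are

$$
\varphi_{\rm even}(z)=\Big(1-\frac{\tilde p(z')}{\tilde p(z)}\Big)_+,\qquad
\varphi_{\rm ell}(z,e)=\Big(1-\frac{\tilde p(z'')}{\tilde p(z)}\Big)_+ , \tag{2}
$$

and we set them to zero where $\tilde p(z)=0$. Both lie in $[0,1]$, and each costs one extra evaluation of $\tilde p$. The first vanishes if $p$ is even-symmetric about $\nu$. The second vanishes if $p$ is elliptically symmetric about $\nu$ with scale matrix proportional to $S$.

## 3 A BOUND ON THE MISSING MASS

In this section we prove that a log-concave target cannot hold much mass above the cap unless it holds a comparable share at the cap. We then give examples showing the role of each assumption.

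### 3.1 Theoretical statement

**Theorem 4** (Missing Mass). *Let $q$ be $\kappa$-regular and let $p$ be log-concave on $\mathbb R^d$. Then for every $c>0$,*

$$
m(c)\ \le\ 24\,\kappa\; s(c)\,\big(L(c)+4\big).
$$

The proof reduces the claim to a segment, using the following result.

*Localization lemma* (Lovász and Simonovits, 1993; Kannan et al., 1995). Let $g_1,g_2$ be lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals. Then there are points $x_0,x_1$, possibly equal, and an affine function $\ell:[0,1]\to[0,\infty)$ such that

$$
\int_0^1 g_j\big((1-t)x_0+tx_1\big)\,\ell(t)^{d-1}\,dt>0,\qquad j=1,2 .
$$

On a segment the mechanism is simple. Concavity of $\log p$ and regularity of $q$ limit how fast the weight can rise as it crosses the cap. Concavity also forces the mass of $p$ beyond the crossing to decay. Comparing the two rates gives the bound. Lemma 10 in Appendix A.1 carries out this comparison.

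*Proof of Theorem 4.* Put $P=\tilde p$ and $Q=cq$, and define

$$
O=\int\min(P,Q),\qquad A=\int Q,\qquad \Omega=\int_{\{P\ge Q\}}Q,\qquad m=1-\frac{O}{\int P}. \tag{3}
$$

We will show that

$$
m\,O\ \le\ 24\kappa\,\Omega\,\big(4+\log(A/O)\big). \tag{4}
$$

This is the theorem with $q(w\ge c)$ in place of $q(w>c)$. To obtain the stated form, apply (4) at a level $c'>c$, use $q(w\ge c')\le q(w>c)$, and let $c'\downarrow c$. The function $Z(\cdot)$ is continuous.

We may assume that $P$ is positive and continuous. To see this, write $P=e^{-V}$. After a change on a null set, $V$ is convex and lower semicontinuous. Since $0<\int P<\infty$, we have $V(z)\ge a_0\|z\|-b_0$ for some $a_0>0$ and $b_0$. For $k\ge a_0$, the functions

$$
V_k(z)=\inf_y\{V(y)+k\|z-y\|\}
$$

are finite and convex, obey the same lower bound, and increase to $V$. The sets $\{e^{-V_k}\ge Q\}$ decrease to $\{P\ge Q\}$. By dominated convergence, (4) passes from $e^{-V_k}$ to $P$.

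Next we linearize. The function $F(r)=1/(4+\log r)$ is convex on $[1,\infty)$. Let $a-br$ be its tangent line at $r=A/O$. Then

$$
aO'-bA'\le O'F(A'/O')\qquad\text{whenever }A'\ge O'>0, \tag{5}
$$

with equality at $(O',A')=(O,A)$.

Suppose that (4) fails. Then there is $m_0\in(0,m)$ with $m_0\,O\,F(A/O)>24\kappa\Omega$. Consider

$$
g_1=(P-Q)_+-m_0P,\qquad
g_2=m_0\big(a\min(P,Q)-bQ\big)-24\kappa\,Q\,\mathbf 1_{\{P\ge Q\}} .
$$

Both functions have positive integrals. Both are lower semicontinuous, because $P$ and $Q$ are continuous and $\{P\ge Q\}$ is closed. The localization lemma therefore supplies $x_0,x_1$ and $\ell$.

The two points are distinct. Otherwise $g_1(x_0)>0$ would force $P(x_0)>Q(x_0)$, and then $g_2(x_0)\le Q(x_0)\,(m_0F(1)-24\kappa)<0$.

Write $x_t=(1-t)x_0+tx_1$ and $u(t)=U(x_t)$, where $q=e^{-U}$. The function $u$ is convex on $\mathbb R$ and satisfies (1). For $0<t<1$, let

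$$
P'(t)=P(x_t)\,\ell(t)^{d-1},\qquad Q'(t)=Q(x_t)\,\ell(t)^{d-1}.
$$

These functions are positive. Moreover,

$$
\log Q'+u=\log c+(d-1)\log\ell,\qquad \log(P'/Q')-u=-V(x_t)-\log c,
$$

and both right sides are concave. These are the hypotheses of Lemma 10, so (4) holds for the pair $(P',Q')$.

Let $O',A',\Omega',m'$ be the quantities (3) for this pair. The inequality for $g_1$ says that $m'>m_0$. The inequality for $g_2$, together with (5), says that

$$
m_0\,O'F(A'/O')>24\kappa\,\Omega' .
$$

Together these contradict (4) for $(P',Q')$. ∎

The dimension enters this proof only through the factor $\ell^{d-1}$, which is log-concave for every $d$ and cancels from the weights.

As a first application, we show that nearly constant weights certify the whole approximation.

**Corollary 5** (Flat Weights). *Under the assumptions of Theorem 4, let $w_1,\dots,w_N$ be the weights of independent draws from $q$. Let $\varepsilon=\log(\max_iw_i/\min_iw_i)$, with $\varepsilon=\infty$ if some weight is zero. Then, with probability at least $1-\delta$,*

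$$
\mathrm{TV}(p,q)\le\varepsilon+\frac{330\,\kappa\log(2/\delta)}{N}.
$$

*Proof.* Let $\alpha=\log(2/\delta)/N$ and $c=\max_iw_i$. The bound is trivial unless $\varepsilon<1$ and $\alpha<1/330$, so assume both.

The event $q(w>c)>\alpha$ requires every draw to fall strictly below the upper $\alpha$-quantile of $w$. Its probability is at most $(1-\alpha)^N\le\delta/2$. The same holds for the event $q(w<\min_iw_i)>\alpha$.

Outside these two events, $Z(c)\ge(1-\alpha)e^{-\varepsilon}c$. It follows that $1-e^{-L(c)}\le\varepsilon+\alpha$, that $L(c)\le1.004$, and that $s(c)\le\alpha e^{L(c)}\le2.73\,\alpha$. Theorem 4 then gives $m(c)\le330\kappa\alpha$.

Finally, $\min(p,q)\ge\min(\tilde p,cq)/\max(Z,c)$. Integrating this inequality gives $\mathrm{TV}(p,q)\le\max\{m(c),\,1-e^{-L(c)}\}$. ∎

**Remark 6.** Let $p_n$ be log-concave and $q_n$ Gaussian, in dimensions that grow at any rate. Suppose that $\log(\tilde p_n/q_n)-b_n\to0$ in $q_n$-probability for some constants $b_n$. Applying Corollary 5 with $N$ fixed, and then letting $N\to\infty$, shows that $\mathrm{TV}(p_n,q_n)\to0$. A Bernstein–von Mises theorem for log-concave posteriors therefore needs no separate argument for the tails.

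### 3.2 Illustrative examples

**The logarithm is needed.** Let $q=\mathcal N(0,1)$, let $\tilde p$ be the indicator of $[-b,B]$, and take $c=1/q(b)$. As $B\to\infty$, we have $m(c)\to1$ and $Z(c)\to2b+R(b)$, where $R(b)=\int_b^\infty q/q(b)$. Now let $b\to\infty$, so that $R(b)\sim1/b$. Then $s(c)\sim1/(2b^2)$ and $L(c)\sim b^2/2$, and hence $m/(sL)\to4$. The factor $L$ cannot be dropped, and the constant 24 cannot be lowered below 4.

**The power of $s$ is optimal.** For $q=\mathcal N(0,1)$ and $p=\mathcal N(0,2)$, the same tail estimate gives $m(c)/s(c)\to1$ as $c\to\infty$, while $L(c)$ is of order $\log(1/s(c))$.

**An irregular approximation.** Let $q$ be uniform on $[0,1]$ and $p$ uniform on $[0,2]$. Both are log-concave, and all observed weights are equal. Yet half the mass is missing. Some condition like (1) is therefore necessary.

**A bimodal target.** Let $p=\frac12\mathcal N(-10,1)+\frac12\mathcal N(10,1)$, as in Margossian and Saul (2025), and let $q=\mathcal N(10,1)$. On $z>5$ the weights are constant to within $e^{-100}$. Again half the mass is missing, so log-concavity cannot simply be removed.

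## 4 CERTIFIED RECOVERY OF MEAN AND CORRELATION MATRIX

We now allow the weights to vary widely. We first convert Theorem 4 into confidence bounds, and then apply these bounds to the violations of symmetry in (2).

### 4.1 Theoretical statement

Take $N+1$ independent draws from $q$. Set aside the draw with the largest weight, breaking ties at random, and call its weight $c$. Let $z_1,\dots,z_N$ be the other draws and $w_1,\dots,w_N$ their weights.

A *test function* is a fixed measurable function $\varphi$ with values in $[0,1]$. Like $\varphi_{\rm ell}$, it may also depend on auxiliary randomness drawn independently for each point. Define

$$
\hat n=\frac1c\sum_{i=1}^Nw_i,\qquad \hat Z=\frac1N\sum_{i=1}^Nw_i,\qquad
\hat\varphi=\frac{\sum_iw_i\,\varphi(z_i)}{\sum_iw_i}.
$$

We call $\hat n\le N$ the *effective number of draws*. For $k$ test functions and a level $\delta\in(0,1)$, put

$$
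\tau=\log\frac{k+3}{\delta},\qquad
\eta=\frac{35\,\kappa\,\tau}{\hat n}\Big(4+\log\frac N{\hat n}\Big), \tag{6}
$$

with $\eta=\infty$ if all $w_i$ vanish. Every one of these quantities is computed from the draws.

**Theorem 7** (Certificate from Finitely Many Draws). *Let $q$ be $\kappa$-regular, let $p$ be log-concave, and let $\varphi_1,\dots,\varphi_k$ be test functions. With probability at least $1-\delta$, either $\eta>\frac12$ or all of the following hold:*

1. $p(w>c)\le\eta$;
2. $|\log Z-\log\hat Z|\le4\sqrt{\tau/\hat n}+2\eta$;
3. $\mathbb E_p\varphi_j\le2\hat\varphi_j+2\eta$ *for $j=1,\dots,k$.*

*Proof.* If $\eta\le\frac12$, then $N\ge\hat n\ge280\tau$. We may therefore assume that $N\ge280\tau$.

Attach an independent uniform label to each draw, and order draws by weight and then by label. We extend $p$ and $q$ to include the labels and any auxiliary randomness. Let $B$ be the set of outcomes ranked below the top draw, and let $\alpha=q(B^c)$. Then $\alpha$ is distributed as the minimum of $N+1$ independent uniform variables. Given the top draw, the other $N$ draws are independent with law $q(\cdot\mid B)$.

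Set $a=N\alpha/(1-\alpha)$. For $y>0$,

$$
\Pr(a>y)=(1+y/N)^{-(N+1)}\le e^{-Ny/(N+y)} .
$$

Hence $a\le1.1\tau$, except with probability at most $e^{-\tau}$.

We also use the standard Chernoff and Bernstein bounds. If $X$ is a sum of independent $[0,1]$-valued variables with mean $\bar X$, then each of the inequalities

$$
X\ge\bar X-\sqrt{2\bar X\tau},\qquad X\le\bar X+\sqrt{2\bar X\tau}+\tau
$$

fails with probability at most $e^{-\tau}$. The first implies $\sqrt{\bar X}\le\sqrt X+\sqrt{2\tau}$, and the second implies $\sqrt X\le\sqrt{\bar X}+\sqrt{2\tau}$.

Condition on the top draw. Since $w\le c$ on $B$, both $\hat n$ and $\hat n\hat\varphi_j$ are sums of this kind. Their conditional means are

$$
\bar n=\frac{NZ\,p(B)}{c(1-\alpha)},\qquad \bar n_j=\bar n\;\mathbb E_p[\varphi_j\mid B].
$$

By a union bound, with probability at least $1-(k+3)e^{-\tau}=1-\delta$,

$$
a\le1.1\tau,\qquad\big|\sqrt{\bar n}-\sqrt{\hat n}\big|\le\sqrt{2\tau},\qquad
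\sqrt{\bar n_j}\le\sqrt{\hat n\hat\varphi_j}+\sqrt{2\tau}\quad(j\le k). \tag{7}
$$

Assume (7) and $\eta\le\frac12$. Then $\sqrt{2\tau}\le0.1\sqrt{\hat n}$, so $\bar n\ge0.81\,\hat n$.

*Proof of 1.* We have $w\le c$ on $B$ and $w\ge c$ on $B^c$. Therefore

$$
Z(c)=Z\,p(B)+c\alpha=c\,\frac{\bar n+a}{N+a}.
$$

Since $\{w>c\}\subset B^c$ and $\bar n\le N$, it follows that

$$
s(c)\le\frac{c\alpha}{Z(c)}=\frac a{\bar n+a}\le\frac{1.36\,\tau}{\hat n},\qquad
L(c)\le\log\frac N{\bar n}\le\log\frac N{\hat n}+0.22 .
$$

Theorem 4 holds for every cap, and in particular for the random cap $c$. Hence

$$
p(B^c)=m(c)+\frac{c\alpha}Z
\le\frac{1.36\,\tau}{\hat n}\Big[24\kappa\Big(\log\frac N{\hat n}+4.22\Big)+1\Big]\le\eta . \tag{8}
$$

*Proof of 2.* From the formula for $\bar n$,

$$
\log(Z/\hat Z)=\log(\bar n/\hat n)+\log(1-\alpha)-\log p(B).
$$

By (7), the first term has absolute value at most $2\sqrt{2\tau/\hat n}/0.9\le4\sqrt{\tau/\hat n}$. The second term lies in $[-a/N,0]\subset[-\eta,0]$. By (8), the third lies in $[0,2\eta]$.

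*Proof of 3.* Using (7) and $(x+y)^2\le\frac85x^2+\frac83y^2$, we find

$$
\mathbb E_p[\varphi_j\mid B]=\frac{\bar n_j}{\bar n}
\le\frac{\frac85\hat n\hat\varphi_j+\frac{16}3\tau}{0.81\,\hat n}\le2\hat\varphi_j+\eta .
$$

Adding $p(B^c)\le\eta$ completes the proof. ∎

We now apply the theorem to the two symmetries. Let $\mu$ and $\Sigma$ be the mean and covariance of $p$, and write $\Lambda(\varepsilon)=2+\log(1/\varepsilon)$.

**Theorem 8** (Certified Recovery of Mean and Correlation Matrix). *Let $q$ have location $\nu$ and scale $S$ in a location-scale family with a $\kappa$-regular base, and let $p$ be log-concave. With $k=2$ in (6), define*

$$
\varepsilon_1=2\hat\varphi_{\rm even}+2\eta,\qquad \varepsilon_2=2\hat\varphi_{\rm ell}+2\eta .
$$

*With probability at least $1-\delta$, both of the following hold.*

1. *If $\varepsilon_1<1$, then*
$$
\big\|\Sigma^{-1/2}(\mu-\nu)\big\|\le\frac{\varepsilon_1\Lambda(\varepsilon_1)}{1-\varepsilon_1}.
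$$
2. *If $\varepsilon_2<1$, then*
$$
\max_{i,j}\Big|\mathrm{Corr}_p[z_i,z_j]-\frac{S_{ij}}{\sqrt{S_{ii}S_{jj}}}\Big|\le8\,\varepsilon_2\Lambda(\varepsilon_2)^2 ,
$$
*where $z_i$ and $z_j$ here denote coordinates.*

*Proof.* Work on the event of Theorem 7. Either hypothesis implies $\eta\le\frac12$, and hence $\mathbb E_p\varphi_{\rm even}\le\varepsilon_1$ and $\mathbb E_p\varphi_{\rm ell}\le\varepsilon_2$. We use Lemma 11 of Appendix A.2, together with the fact that linear images of a log-concave law are log-concave.

For the mean, observe that

$$
\mathbb E_p\varphi_{\rm even}=\int\big(p(z)-p(2\nu-z)\big)_+dz
$$

is the total variation distance between $p$ and its reflection. Fix $v\ne0$ and let $X=v^\top(z-\nu)$ with $z\sim p$. The laws of $X$ and $-X$ are then within $\varepsilon_1$ of each other. Lemma 11 gives

$$
|v^\top(\mu-\nu)|\le\sqrt{v^\top\Sigma v}\;\frac{\varepsilon_1\Lambda(\varepsilon_1)}{1-\varepsilon_1}.
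$$

Taking the supremum over $v$ proves the first claim.

For the correlations, we may assume $\varepsilon_2<\frac12$, since otherwise the bound exceeds 2. Let $f$ be the density of $\zeta=S^{-1/2}(z-\nu)$ under $p$, and let $f^\circ(\zeta)=\mathbb E_ef(\|\zeta\|e)$ be its spherical average. By Jensen's inequality,

$$
\mathrm{TV}(f,f^\circ)\le\int\mathbb E_e\big(f(\zeta)-f(\|\zeta\|e)\big)_+d\zeta=\mathbb E_p\varphi_{\rm ell}\le\varepsilon_2 .
$$

The marginals of $f^\circ$ along unit vectors all coincide. Any two such marginals of $f$ are therefore within $2\varepsilon_2$ of each other. Let $a\le b$ be the extreme eigenvalues of $S^{-1/2}\Sigma S^{-1/2}$. Applying Lemma 11 along the corresponding eigenvectors gives

$$
a/b\ge1-4\varepsilon_2\Lambda(\varepsilon_2)^2. \tag{9}
$$

It remains to pass from (9) to correlations. Fix $i,j$, and let $\rho_p$ and $\rho_S$ be the two correlations being compared. The number $D=\sqrt{\Sigma_{ii}\Sigma_{jj}/(S_{ii}S_{jj})}$ lies in $[a,b]$. Since $aS\preceq\Sigma\preceq bS$, we have

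$$
\Big|D\rho_p-\frac{a+b}2\rho_S\Big|\le\frac{b-a}2 .
$$

Replacing $D$ by $(a+b)/2$ changes the left side by at most $(b-a)/2$. Hence $|\rho_p-\rho_S|\le2(b-a)/(a+b)\le2(1-a/b)$, and (9) proves the second claim. ∎

A certificate is useful only if it is eventually issued. The next result shows that $\hat n$ is large once $N$ is well above the values that $p/q$ typically takes under $p$. This is also the regime in which importance sampling becomes accurate (Chatterjee and Diaconis, 2018).

**Proposition 9.** *For any $M\ge2$, let $\pi=p(w/Z>N/M)$. Then*

$$
\Pr\big(\hat n<\tfrac M2-1\big)\le2M\pi+e^{-M/24},
$$

*where $\hat n=0$ if all weights vanish. In particular, if $\mathrm{KL}(p\|q)<\infty$, then $\eta\to0$ in probability as $N\to\infty$.*

*Proof.* Normalize so that $Z=1$. We may assume $\pi\le\frac14$. Some weight exceeds $N/M$ with probability at most $(N+1)(M/N)\pi\le2M\pi$.

The sum of $\min(Mw/N,1)$ over all $N+1$ draws has mean at least $M(1-\pi)\ge3M/4$. By the Chernoff bound, it is below $M/2$ with probability at most $e^{-M/24}$. Outside these two events, the total weight is at least $N/2$ and $c\le N/M$. Hence $\hat n\ge M/2-1$.

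If $\mathrm{KL}(p\|q)<\infty$, then $x\,p(\log w>x)\to0$ as $x\to\infty$. Taking $M$ to be any fixed multiple of $\log N$ shows that $\hat n/\log N\to\infty$ in probability. ∎

The divergence $\mathrm{KL}(p\|q)$ is finite whenever $q$ is Gaussian and $p$ is log-concave.

### 4.2 Illustrative examples

**Exactly symmetric targets.** Suppose that $p$ is even-symmetric and that VI has located its center, as guaranteed by Margossian and Saul (2025). Then $\hat\varphi_{\rm even}=0$, and the certified error of the mean is of order $\eta\log(1/\eta)$. In their elliptical setting we also have $\hat\varphi_{\rm ell}=0$. For comparison, the average of $n$ exact draws from $p$ has root-mean-square error $\sqrt{d/n}$ in the same norm. When the weights are well behaved, verifying VI's mean can thus take far fewer draws than estimating the mean by averaging.

**A misspecified tail in high dimensions.** Let $\tilde p(z)=\exp(-\|z\|^r)$, with $r\ge1$ and $r\ne2$. The Gaussian VI solution is $\mathcal N(0,\gamma^2I)$, where $\gamma\sqrt d=R_d\,(1+O(1/d))$ and $R_d=(d/r)^{1/r}$.

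The weight depends only on $\xi=\sqrt{2d}\,\log(\|z\|/R_d)$. By the local limit theorem for gamma variables, the density of $\xi$ converges to $\mathcal N(0,1)$ under $q$ and to $\mathcal N(0,2/r)$ under $p$. Thus $q$ stays at a positive distance from $p$, while for each $N$ the law of $\hat n$ has a limit as $d\to\infty$. Proposition 9 applies to the limiting pair. It follows that one fixed number of draws certifies the mean and correlation matrix to a prescribed accuracy in all large dimensions.

**The size of the constants.** Suppose that $q$ is Gaussian, that $N=10^6$ and $\hat n=10^5$, and that $k=2$ and $\delta=0.05$. Then (6) gives $\eta<0.011$, and Theorem 7 determines $\log Z$ to within $0.05$. These numbers are the same in every dimension.

**The threshold cannot be lowered.** For fixed $\kappa$, $k$ and $\delta$, the certificate applies once $\hat n$ exceeds a constant multiple of $\log N$. No valid rule can accept at a threshold of smaller order.

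Let $q=\mathcal N(0,1)$, and compare the targets $\tilde p_1=\mathbf 1_{[-B,B]}$ and $\tilde p_2=\mathbf 1_{[-B,B^2]}$. Define $b$ by $q(|z|>b)=1/(20N)$, so that $b^2\sim2\log N$, and take $B>b$. With probability at least $0.95-o(1)$, all draws lie in $[-b,b]$. On this event the two targets produce identical weights, and both pass the reflection test exactly.

On the same event, $c\le1/q(b)\sim40N/b$. The variable $w\mathbf 1_{\{|z|\le b/2\}}$ has mean $b$ and is bounded by $N^{1/4+o(1)}$. By Chebyshev's inequality, $\sum_iw_i\ge(1-o(1))Nb$ with probability tending to one. Hence, for large $N$, with probability at least $0.9$ the two targets are indistinguishable and $\hat n\ge(\log N)/21$. Yet the mean of $p_1$ is $0$, while the mean of $p_2$ is nearly $\sqrt3$ of its standard deviations away from $0$.

## 5 DISCUSSION

We have shown that, for log-concave targets and regular approximations, importance weights reveal how much mass they have missed. The symmetry guarantees for VI can therefore be checked after the fact, with explicit error bounds, from draws of the approximation and evaluations of the unnormalized density. The same reasoning applies to any volume-preserving bijection in place of the reflection in (2). In particular, it can test symmetries that involve only some of the coordinates.

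The results have three limitations. First, log-concavity must be known from the form of the model, as it is for logistic or Poisson regression with a log-concave prior. The draws cannot verify it. Second, no certificate is issued when the weights are degenerate. This can happen even when VI's mean is exact, for example when a factorized $q$ is fitted to a strongly correlated target. The last example of Section 4.2 shows that some such refusals are unavoidable. Third, we have not optimized the constants or studied them in numerical experiments.

Several questions remain open. For Gaussian $q$, the best leading constant in Theorem 4 lies between 4 and 24. Our proof does not cover Laplace or Student-t bases, Gaussian mixtures, or normalizing flows. It would also be valuable to have a version for annealed importance sampling, whose weights can remain well behaved when those of a single proposal do not.

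## A SUPPORTING PROOFS

### A.1 The inequality on a segment

We prove here the one-dimensional statement used in Theorem 4. We need two classical facts. The first is that a log-concave density on $\mathbb R$ has a nondecreasing hazard rate. The second is the Prékopa–Leindler inequality: if $f,g,H\ge0$ are measurable and $H(\frac{x+y}2)\ge\sqrt{f(x)g(y)}$ for all $x,y$, then $(\int H)^2\ge\int f\int g$.

**Lemma 10.** *Let $u:\mathbb R\to\mathbb R$ be convex and satisfy (1). Let $P,Q$ be positive integrable functions on an open interval $I$, and let $h=\log(P/Q)$. Suppose that $\log Q+u$ and $h-u$ are concave on $I$. Then the quantities (3) satisfy*

$$
m\,O\le24\kappa\,\Omega\,(L+4),\qquad\text{where }L=\log(A/O).
$$

*Proof.* The hypotheses imply that $P$ and $Q$ are log-concave, and hence so is $G=\min(P,Q)$. We extend all three functions by zero outside $I$. Scaling $P$ and $Q$ by a common factor, we assume that $\int P=1$. Then $m=\int(P-Q)_+$ and $O\le1$. The claim is trivial if $\Omega\ge O/96$, so assume that $\Omega<O/96$.

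The open set $\{h>0\}$ is a countable union of disjoint open intervals. It suffices to show that each such interval $J$ satisfies

$$
\int_J(P-Q)\le\frac{24\kappa(L+4)}{O}\int_JQ, \tag{10}
$$

because summing (10) over $J$ gives the lemma.

Fix $J$. Since $\int_JG\le\Omega$, one of the two sides of $J$ carries $G$-mass at least $(O-\Omega)/2$. After a reflection and a translation, we may assume that $J=(0,b)$ and that

$$
o:=\int_{-\infty}^0G\ \ge\ \frac{95}{192}\,O .
$$

In particular, $0\in I$ and $h(0)=0$. Set

$$
\theta=\frac{P(0)}{\int_0^\infty P},\qquad K=\log\frac{16A}{o},
$$

and note that $0<K\le L+3.5$.

*Step 1: three consequences of log-concavity.*

(a) For $t\le0$, we have $G(t)\le P(t)\le\theta$. Indeed, $P(t)$ is at most the hazard rate at $t$, which is at most the hazard rate $\theta$ at $0$.

(b) Let $T$ have the law of $P$ conditioned on $(0,\infty)$. Its hazard rate is at least $\theta$, so $T$ is stochastically smaller than an exponential variable of rate $\theta$.

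(c) The function $y\mapsto G(-y)e^{-\theta y}$ is nonincreasing on $y\ge0$. To see this, suppose that the left derivative of $\log P$ at $0$ were $-\theta'<-\theta$. Concavity would give $\int_0^\infty P\le P(0)/\theta'<P(0)/\theta$, a contradiction. Since $G\le P$ with equality at $0$, the left derivative of $\log G$ at $0$ is also at least $-\theta$. The claim follows from the concavity of $\log G$.

*Step 2: a reference point.* Choose $0<x_1<x_2$ with

$$
\int_{-x_1}^0G=\frac78\,o,\qquad\int_{-x_2}^0G=\frac{15}{16}\,o .
$$

On the interval $(-x_2,-x_1)$, the function $G$ has mass $o/16=Ae^{-K}$, while $Q$ has mass at most $A$. So there is $x\in(x_1,x_2)$ with $Q(-x)\le e^KG(-x)$. This point satisfies

$$
h(-x)\ge-K,\qquad\int_{-x}^0G\ge\frac78\,o,\qquad\int_{-\infty}^{-x}G\ge\frac o{16}. \tag{11}
$$

By (a), we have $\theta x\ge\frac78o$, and therefore

$$
\frac1{\theta x}\le\frac{2.31}{O}. \tag{12}
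$$

*Step 3: the weight cannot rise quickly.* Let $\Delta=u(x)+u(-x)-2u(0)$. For $t\in[0,x]\cap I$, concavity of $h-u$ and convexity of $u$ give

$$
\begin{aligned}
(h-u)(t)&\le-u(0)+\tfrac tx\big[-u(0)-h(-x)+u(-x)\big],\\
u(t)&\le u(0)+\tfrac tx\big[u(x)-u(0)\big].
\end{aligned}
$$

Adding these and using (11), we obtain $h(t)\le\lambda t$, where $\lambda=(K+\Delta)/x>0$.

Thus $Q\ge P\psi$ on $J$, where $\psi(t)=e^{-\lambda t}\mathbf 1_{\{t\le x\}}$. Since $\psi$ is nonincreasing, (b) yields

$$
\frac{\int_JQ}{\int_JP}\ge\mathbb E[\psi(T)\mid T<b]\ge\mathbb E\psi(T)\ge\frac{\theta\,\big(1-e^{-(\lambda+\theta)x}\big)}{\lambda+\theta}.
$$

Now apply the inequality $y/(1-e^{-y})\le1+y$ with $y=(\lambda+\theta)x$. This gives

$$
\frac{\int_J(P-Q)}{\int_JQ}\le\frac{1+(\lambda+\theta)x}{\theta x}-1=\frac{1+K+\Delta}{\theta x}. \tag{13}
$$

*Step 4: a bound on $\Delta$.* We find two separated sets that both carry appreciable $Q$-mass. Let $E_1=(-\infty,-x]\cap I$ and $E_2=[-x/14,0]$. By (11), we have $\int_{E_1}Q\ge o/16=Ae^{-K}$. By (c) and (11),

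$$
\int_{E_2}Q\ge\frac1{14}\int_0^xG(-y/14)\,dy\ge\frac{e^{-\theta x}}{14}\int_0^xG(-y)\,dy\ge\frac o{16}\,e^{-\theta x}=Ae^{-K-\theta x}.
$$

We compare these masses using the argument of Maurey (1991). Let $\Delta'=\Delta_u([-x,-x/14])$. For a convex function, $\Delta_u(\sigma)$ can only increase when $\sigma$ is enlarged. Since $\log Q+u$ is concave, all $t_1\in E_1$ and $t_2\in E_2$ satisfy

$$
\sqrt{Q(t_1)Q(t_2)}\le e^{-\Delta'/2}\,Q\big(\tfrac{t_1+t_2}2\big).
$$

The Prékopa–Leindler inequality gives $\int_{E_1}Q\int_{E_2}Q\le e^{-\Delta'}A^2$. Hence $\Delta'\le2K+\theta x$.

The segment $[-x,-x/14]$ occupies a fraction $13/28$ of $[-x,x]$. Condition (1) therefore gives

$$
\Delta\le\kappa\,(28/13)^2\,\Delta'\le4.64\,\kappa\,(2K+\theta x). \tag{14}
$$

*Step 5: conclusion.* Substitute (14) into (13). Then use (12), $K\le L+3.5$, $\kappa\ge1$ and $O\le1$:

$$
\frac{\int_J(P-Q)}{\int_JQ}
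\le\kappa\Big[\frac{1+10.28K}{\theta x}+4.64\Big]
\le\frac\kappa O\,\big(23.8\,L+91\big).
$$

This proves (10). ∎

### A.2 From total variation to moments

The next lemma is used in Theorem 8. It relies on the following tail bound (Lovász and Vempala, 2007): a log-concave random variable $X$ with standard deviation $\sigma$ satisfies $\Pr(|X-\mathbb EX|>t\sigma)\le e^{1-t}$ for all $t\ge0$.

**Lemma 11.** *Let $X,X'$ be log-concave random variables with standard deviations $\sigma,\sigma'$, whose laws are within $\varepsilon\in(0,1)$ in total variation. Write $\Lambda=2+\log(1/\varepsilon)$. Then*

$$
|\mathbb EX-\mathbb EX'|\le(\sigma+\sigma')\,\frac{\varepsilon\Lambda}{1-\varepsilon},\qquad
\sigma'^2\ge(1-2\varepsilon\Lambda^2)\,\sigma^2 .
$$

*Proof.* Couple the variables so that $E=\{X\ne X'\}$ has probability at most $\varepsilon$. Let $Y=|X-\mathbb EX|/\sigma$. By the tail bound, the upper $v$-quantile of $Y$ is at most $1+\log(1/v)$. Therefore

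$$
\mathbb E[Y\mathbf 1_E]\le\int_0^\varepsilon\big(1+\log\tfrac1v\big)dv=\varepsilon\Lambda,\qquad
\mathbb E[Y^2\mathbf 1_E]\le\int_0^\varepsilon\big(1+\log\tfrac1v\big)^2dv=\varepsilon(\Lambda^2+1).
$$

The first estimate gives $|\mathbb E[X\mid E^c]-\mathbb EX|\le\sigma\varepsilon\Lambda/(1-\varepsilon)$, and the same argument applies to $X'$. The two conditional means are equal, which proves the first claim.

The second claim is trivial for $\varepsilon>\frac13$, because $\Lambda\ge2$. For $\varepsilon\le\frac13$,

$$
\sigma'^2\ge\Pr(E^c)\,\mathrm{Var}(X\mid E^c)
\ge\sigma^2\Big[1-\varepsilon(\Lambda^2+1)-\frac{\varepsilon^2\Lambda^2}{1-\varepsilon}\Big]
\ge\sigma^2(1-2\varepsilon\Lambda^2).\qquad∎
$$

### A.3 Exponential-power bases are regular

We verify the last item of Remark 3. Condition (1) is preserved by sums and by composition with affine maps. It is therefore enough to treat $u(t)=(t^2+b^2)^{r/2}$ on $\mathbb R$, uniformly in $b\ge0$. For this function, $u''(t)$ equals $(|t|+b)^{r-2}$ up to factors that depend only on $r$.

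The ratio $4\Delta_u(\sigma)/|\sigma|^2$ is the mean of $u''$ under the symmetric triangular distribution on $\sigma$, whose density is at most $2/|\sigma|$. Let $M_\sigma=\max_{t\in\sigma}(|t|+b)$, and let $Y=(|t|+b)/M_\sigma\in[0,1]$ under this distribution.

If the set $\{t\in\sigma:Y\le y\}$ is nonempty for some $y\le\frac12$, then $|\sigma|\ge M_\sigma/2$, and the set has length at most $2yM_\sigma\le4y|\sigma|$. Hence $\Pr(Y\le y)\le8y$ for all $y>0$. Since $r>1$, it follows that $\mathbb EY^{r-2}$ is bounded above and below by positive constants depending only on $r$.

Thus $\Delta_u(\sigma)/|\sigma|^2$ equals $M_\sigma^{r-2}$ up to such constants. Finally, suppose that $\sigma'\subset\sigma$ and $|\sigma'|\ge|\sigma|/3$. Then $M_{\sigma'}\ge|\sigma|/6$, and so $M_{\sigma'}\le M_\sigma\le7M_{\sigma'}$. This proves (1), with $\kappa$ depending only on $r$. ∎
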